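# Worst-case eigenvalues of dot-product kernels with rapidly decaying coefficients on the sphere

Claude

*Autonomous unpublished manuscript*

**Resumo:** *Consider a dot product kernel on $S^m$, $m\ge2$, with positive coefficients satisfying $\limsup b_{n+1}/b_n<1$. For the uniform measure, it has the eigenvalue $\lambda_k$ on the $N_k$-dimensional space of spherical harmonics of degree $k$. We show that, for large $k$, a change of probability measure can raise the $j$-th copy of $\lambda_k$ to the order $\min\{\lambda_{k-1},\lambda_k\sqrt{N_k/j}\}$, and no further. We also find the sharp order over the rearrangements of any given density. The examples concentrate mass near a great circle. In contrast, singular masses and power singularities along an algebraic set containing no great circle raise the eigenvalues by at most a constant factor. For a Gaussian kernel, the worst loss against the uniform measure has order $k^{1/2}$ on $S^2$ and order $k$ in higher dimensions.*

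**Palavras-chave:** *sphere, dot product kernels, eigenvalue lower bounds, great circles, Gaussian kernel.*

## 1 Introduction

Fix $m\ge 2$ and denote by $\sigma$ the rotation invariant probability measure on the unit sphere $S^m\subset\mathbb R^{m+1}$. Given a finite positive Borel measure $\mu$ on $S^m$, we study the operator

$$\mathcal K_\mu(f)(x)=\int_{S^m}F(x\cdot y)f(y)\,d\mu(y),\qquad F(t)=\sum_{n=0}^\infty b_nt^n,\tag{1}$$

on the complex space $L^2(\mu)$. We assume throughout that

$$b_n>0\ \text{ for all } n,\qquad \limsup_{n\to\infty} b_{n+1}/b_n<1.\tag{2}$$

The main example is the Gaussian kernel. The eigenvalues of $\mathcal K_\mu$, repeated by multiplicity and completed with zeros if necessary, are written $\eta_1(\mu)\ge\eta_2(\mu)\ge\cdots$.

Let $\mathcal H_k$ be the space of spherical harmonics of degree $k$, and put $N_k=\dim\mathcal H_k$ and $d_k=N_0+\dots+N_{k-1}$. The operator $\mathcal K_\sigma$ acts on $\mathcal H_k$ as a scalar $\lambda_k$. Extending the Gaussian case in [10], Azevedo and Menegatto ([1, 2]) proved that the condition

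$$b_n/b_{n-1}=O(n^{-\delta})\quad\text{for some }\delta>1/2\tag{3}$$

gives, for large $k$,

$$\eta_{d_k+j}(\sigma)=\lambda_k\asymp\frac{b_k}{2^kk^{(m-1)/2}},\qquad 1\le j\le N_k.\tag{4}$$

Estimates for more slowly decaying coefficients appear in [11, 14].

In learning theory $\mu$ is the unknown distribution of the data, so one would like to know how much of the upper bound in (4) survives a change of measure. The relevant quantity is

$$\Lambda_n=\sup\{\eta_n(\mu):\mu(S^m)=1\}.$$

Belkin ([5]) gave nearly exponential upper bounds, independent of $\mu$, for smooth radial kernels; see also [11]. Takhanov ([16]) proved that $\Lambda_{2n}\le \omega_n^2/n$ and $\limsup n\Lambda_n/\omega_n^2\ge1/e$, where $\omega_n$ is a Kolmogorov width attached to the kernel. These bounds match along a subsequence when $\omega_{2n}\asymp \omega_n$. Under (2), however, the lower bound is smaller than what $\sigma$ itself gives. The trace argument behind the upper bound gives $\Lambda_{d_k+j}=O(\min\{\lambda_{k-1},\lambda_kN_k/j\})$.

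Our purpose is to find the true order. Under (2), we prove that

$$\Lambda_{d_k+j}\asymp\min\Big\{\lambda_{k-1},\ \lambda_k\sqrt{N_k/j}\Big\}\tag{5}$$

for all large $k$ and all $1\le j\le N_k$. Hence, for every kernel satisfying (2) and (3), the upper bound in (4) holds uniformly in $\mu$ exactly in the range where $j/N_k$ is bounded below. For these kernels on $S^2$ we get $\Lambda_{d_k+1}\sim2^{1-k}b_k$, so the power of $k$ in (4) is lost entirely. Under (2), we also solve the problem for the rearrangements of a given density, and we show that algebraic singularities can cause an unbounded loss only if they contain a great circle.

Several of the tools are borrowed. Truncation of a Chebyshev series was used by Little and Reade ([9]), and together with standard trace and Hilbert–Schmidt estimates it is enough for the upper half of (5). Working modulo polynomials of lower degree is familiar from the flat limit of kernel matrices ([4]). Harmonics concentrated near a great circle are standard examples for spectral cluster bounds ([7, 15]), and the transform in Section 4 comes from [3]. What appears to be new is the lower half of (5), the sharp bound for each distribution of the density, and the great circle criterion.

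Section 2 contains the explicit computations. The two extremal problems are solved in Section 3. Section 4 treats algebraic singularities and ends with the Gaussian kernel.

## 2 Computing with the kernel and with spherical harmonics

We write $\|\cdot\|$ for the norm of $L^2(\sigma)$, and $\mathcal P_k=\mathcal H_0\oplus\dots\oplus\mathcal H_{k-1}$ for the polynomials of degree less than $k$ on $S^m$. With $(x)_n$ the rising factorial, put

$$\alpha=\frac{m-1}2,\qquad \tau_k=\frac{k!}{(\alpha+1)_k},\qquad q_k=\sup_{n\ge k}\frac{b_{n+1}}{b_n}.$$

Then $\tau_k\sim\Gamma(\alpha+1)k^{-\alpha}$ and $\tau_k\asymp(k+1)^{-\alpha}\asymp N_k^{-1/2}$.

The orthogonal projection $P_n$ onto $\mathcal H_n$ has kernel $Z_n(x\cdot y)$. Here $Z_n=(1+n/\alpha)C_n^\alpha$ is a multiple of the Gegenbauer polynomial, and $|Z_n|\le Z_n(1)=N_n$ on $[-1,1]$. If $T_n$ is the Chebyshev polynomial, the classical connection formulas ([12, §18.5 and §18.18]) read

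$$t^n=\sum_{2s\le n}\frac{n!}{2^n\,s!\,(\alpha+1)_{n-s}}\,Z_{n-2s}(t),\tag{6}$$

$$Z_n=\frac{n+\alpha}{\alpha}\sum_{s=0}^n\frac{(\alpha)_s(\alpha)_{n-s}}{s!\,(n-s)!}\,T_{|n-2s|},\tag{7}$$

$$T_n=\sum_{2s\le n}\frac{n\,\tau_{n-s}}{2(n-s)}\,\frac{(-\alpha)_s}{s!}\,Z_{n-2s},\qquad n\ge1.\tag{8}$$

By (6), $F=\sum\lambda_kZ_k$ uniformly on $[-1,1]$, with

$$\lambda_k=\sum_{s=0}^\infty\theta_{k,s},\qquad\theta_{k,s}=\frac{b_{k+2s}\,(k+2s)!}{2^{k+2s}\,s!\,(\alpha+1)_{k+s}}.$$

This is the formula of [2] for the normalized measure, except that the $2^{k+1}$ printed there should be $2^k$, as $F=1$ shows. The next lemma is essentially contained in [1, 2].

**Lemma 1** *We have $\lambda_{k+1}\le q_k\lambda_k$ for all $k$. If (3) holds, then $\lambda_k\sim2^{-k}\tau_kb_k$.*

**Proof** The first assertion follows from

$$\frac{\theta_{k+1,s}}{\theta_{k,s}}=\frac{b_{k+2s+1}}{b_{k+2s}}\,\frac{k+2s+1}{2(k+s+\alpha+1)}\le q_k.$$

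Under (3), uniformly in $s$,

$$\frac{\theta_{k,s+1}}{\theta_{k,s}}=\frac{b_{k+2s+2}}{b_{k+2s}}\,\frac{(k+2s+1)(k+2s+2)}{4(s+1)(k+s+\alpha+1)}=O(k^{1-2\delta}).$$

Hence $\lambda_k\sim\theta_{k,0}=2^{-k}\tau_kb_k$. ∎

The $\lambda_k$ are thus positive and eventually decrease to zero. Fix $k_0\ge1$ such that

$$q:=q_{k_0-1}<1,\qquad \lambda_{k-1}=\min_{n<k}\lambda_n\quad(k\ge k_0).$$

Unless stated otherwise, the positive constants $c$, $C$ and those implicit in $\asymp$ depend only on $m$ and $q$. We also set

$$e_k=2\lambda_k/\tau_k\asymp\lambda_k\sqrt{N_k}.$$

**Lemma 2** *Let $k\ge k_0$. There is a real continuous function $R_k$ on $[-1,1]$ such that $F-R_k$ is a polynomial of degree less than $k$, $\|R_k\|_\infty\le(1+Cq_k)e_k$, and the operator with kernel $R_k(x\cdot y)$ has norm at most $C\lambda_k$ on $L^2(\sigma)$.*

**Proof** Expand $F=\sum\widehat F_nT_n$ and take $R_k=\sum_{n\ge k}\widehat F_nT_n$. For $n\ge1$, (7) gives

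$$0\le\widehat F_n=\frac2{\tau_n}\sum_{s\ge0}\lambda_{n+2s}\,\frac{n+2s+\alpha}{n+\alpha}\,\frac{(\alpha)_s}{s!}\,\frac{(n+\alpha)_s}{(n+1)_s}\le\frac2{\tau_n}\sum_{s\ge0}\lambda_{n+2s}\frac{1+2s}{\tau_s^2}.$$

Since $\tau_{k+r}\ge\tau_k\tau_r$, Lemma 1 yields

$$\sum_{n\ge k}\widehat F_n\le e_k\sum_{r,s\ge0}\frac{1+2s}{\tau_r\tau_s^2}\,q_k^{r+2s}\le(1+Cq_k)e_k.$$

This bounds $\|R_k\|_\infty$. In (8), the numbers $(-\alpha)_s/s!$ are bounded and $n-s\ge n/2$. So the operator with kernel $T_n(x\cdot y)$ has norm at most $C\tau_n$ on $L^2(\sigma)$. Summing over $n\ge k$ gives the bound $C\tau_ke_k=2C\lambda_k$. ∎

From now on, write $x=(u,v)\in\mathbb C\times\mathbb R^{m-1}$. Under $\sigma$, the vector $v$ is uniformly distributed in the unit ball of $\mathbb R^{m-1}$, and $\arg u$ is uniform and independent of $v$. In particular, $s=|v|^2=1-|u|^2$ has density $\alpha s^{\alpha-1}$ on $(0,1)$, and

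$$\int_{S^m}|u|^{2a}\,d\sigma=\tau_a,\qquad a=0,1,\dots.$$

The weight $|u|^{2a}$ is concentrated near the great circle $\{v=0\}$. We now find many harmonics that no polynomial of lower degree can cancel there.

**Lemma 3** *Let $k\ge1$ and $1\le j\le N_k$. There are an integer $a\ge0$ with $\tau_a\asymp\sqrt{j/N_k}$ and a $j$-dimensional subspace $V\subset\mathcal H_k$ such that*

$$\int_{S^m}|Y+f|^2\,|u|^{2a}\,d\sigma\ge e^{-m-3}\|Y\|^2,\qquad Y\in V,\quad f\in\mathcal P_k.$$

**Proof** Let $a$ be the integer part of $\frac k2((m-1)!\,j)^{-1/(m-1)}$. Since $j\le N_k$, we have $a+1\asymp(N_k/j)^{1/(m-1)}$, which gives the assertion on $\tau_a$. If $a=0$, any $V$ will do. Assume that $a\ge1$, and note that $a\le k/2$.

Let $h$ run through a basis of the harmonic polynomials on $\mathbb R^{m-1}$ whose elements are homogeneous and orthonormal on $S^{m-2}$. For $m=2$ this basis is $1,v$. Since $|u|^2=1-|v|^2$, the space $\mathcal P_k$ is spanned by the functions

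$$u^ph(v)|v|^{2n},\quad \bar u^ph(v)|v|^{2n},\qquad p+\deg h+2n<k.\tag{9}$$

Consider the pairs $(h,n)$ with $r:=\deg h+2n\le k/(2a)$. Their number is the dimension of the space of polynomials in $v$ of degree at most $k/(2a)$. It is therefore at least $(k/(2a))^{m-1}/(m-1)!\ge j$. For each such pair and $0\le\ell\le a$, define

$$Y^{\ell}_{h,n}=u^{k-r}h(v)J(|v|^2),$$

where $J$ is the monic orthogonal polynomial of degree $n$ on $(0,1)$ for the weight $(1-s)^As^B$, with $A=k-r+\ell$ and $B=\deg h+\alpha-1$.

Let $\|\cdot\|_\ell$ be the norm of $L^2(|u|^{2\ell}\sigma)$. Integration in $\arg u$ and $v/|v|$ shows that the $Y^\ell_{h,n}$ are mutually orthogonal in this space. It also shows that $Y^\ell_{h,n}$ is orthogonal to all the functions (9), except possibly $u^{k-r}h(v)|v|^{2n'}$ with $n'<n$. The choice of $J$ covers these. Thus $Y^\ell_{h,n}\perp\mathcal P_k$ in $L^2(|u|^{2\ell}\sigma)$, and in particular $Y^0_{h,n}\in\mathcal H_k$. Since $J$ is monic, $Y^0_{h,n}-Y^a_{h,n}\in\mathcal P_k$. Consequently,

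$$\Big\|\sum c_{h,n}Y^0_{h,n}+f\Big\|_a^2\ge\sum|c_{h,n}|^2\,\|Y^a_{h,n}\|_a^2,\qquad f\in\mathcal P_k.\tag{10}$$

The norm of a monic Jacobi polynomial is given by ([12, §18.3])

$$\int_0^1J(s)^2(1-s)^As^B\,ds=\frac{n!\,\Gamma(n+A+1)\Gamma(n+B+1)\Gamma(n+A+B+1)}{\Gamma(2n+A+B+1)\Gamma(2n+A+B+2)}.$$

Using $n\le r\le k/2$, we obtain

$$\frac{\|Y^{\ell+1}_{h,n}\|^2_{\ell+1}}{\|Y^{\ell}_{h,n}\|^2_{\ell}}=\frac{(k-r+\ell+n+1)(k-n+\ell+\alpha)}{(k+\ell+\alpha)(k+\ell+\alpha+1)}\ge\Big(\frac{k-r}{k+\alpha+1}\Big)^2\ge e^{-4(r+\alpha+1)/k}.$$

Since $ar\le k/2$ and $a\le k/2$, the product of these ratios over $0\le\ell<a$ is at least $e^{-2-2(\alpha+1)}=e^{-m-3}$. By (10), the span of any $j$ of the $Y^0_{h,n}$ can be taken as $V$. ∎

## 3 Estimates for the eigenvalues

All our lower bounds come from the following test.

**Lemma 4** *Let $k\ge k_0$, $\beta,\gamma\ge0$, and let $V\subset\mathcal H_k$ have dimension $j\ge1$. Suppose that $\mu\ge\beta\sigma+\nu$, where $\nu$ is a positive measure with*

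$$\int|Y+f|^2\,d\nu\ge\gamma\|Y\|^2,\qquad Y\in V,\quad f\in\mathcal P_k.$$

*Then $\eta_{d_k+j}(\mu)\ge\min\{\beta\lambda_{k-1},\gamma\lambda_k\}$. The same bound holds for $\liminf_\ell\eta_{d_k+j}(\mu_\ell)$ whenever $\mu_\ell\to\mu$ weakly.*

**Proof** Give $\mathcal P_k\oplus V$ the norm $\|\cdot\|$, and map it into $L^2(\mu)$ by $S_\mu f=\sum_{n\le k}\sqrt{\lambda_n}P_nf$. The expansion $F=\sum\lambda_nZ_n$ shows that $\mathcal K_\mu\ge S_\mu S_\mu^*$. Hence $\eta_{d_k+j}(\mu)$ is at least the smallest eigenvalue of $S_\mu^*S_\mu$, a matrix of order $d_k+j$ that is weakly continuous in $\mu$. It remains to note that

$$\int|S_\mu f|^2\,d\mu\ge\beta\sum_{n<k}\lambda_n\|P_nf\|^2+\gamma\lambda_k\|P_kf\|^2.\qquad∎$$

For the upper bounds, we measure the concentration of $\mu$ by

$$M_\mu(t)=\frac1t\sup\{\mu(E):\sigma(E)\le t\},\qquad0<t\le1.$$

**Proposition** *Let $\mu$ be a finite positive measure, $k\ge k_0$ and $1\le j\le N_k$. Then*

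$$\eta_{d_k+1}(\mu)\le(1+Cq_{k-1})\min\{\lambda_{k-1},e_k\}\,\mu(S^m),\tag{11}$$

$$\eta_{d_k+j}(\mu)\le C\lambda_k\,M_\mu\big(\sqrt{j/N_k}\big).\tag{12}$$

**Proof** A polynomial in $x\cdot y$ of degree less than $k$ is a kernel of rank at most $d_k$. So $\eta_{d_k+1}(\mu)\le\|R_k\|_\infty\,\mu(S^m)$. Put $F_k=\sum_{n\ge k}\lambda_nZ_n$. The kernel $F_{k-1}(x\cdot y)$ defines a positive operator on $L^2(\mu)$ with trace $F_{k-1}(1)\mu(S^m)$, which differs from $\mathcal K_\mu$ by an operator of rank at most $d_{k-1}$. Therefore

$$\eta_{d_k}(\mu)\le\frac{\mu(S^m)}{N_{k-1}}\sum_{n\ge k-1}N_n\lambda_n\le(1+Cq_{k-1})\lambda_{k-1}\,\mu(S^m),$$

by Lemma 1 and the bound $N_{n+r}\le C(1+r)^{m-1}N_n$. Together with Lemma 2, this proves (11).

For (12), let $t=\sqrt{j/N_k}$ and $M=M_\mu(t)$, and write $\mu=w\sigma+\mu_s$ with $\mu_s$ singular. Choose a Borel set $E$ carrying $\mu_s$, with $\sigma(E)=t$, and a level $L$ such that, $\sigma$-almost everywhere, $w\ge L$ on $E$ and $w\le L$ off $E$. Then $Lt\le\mu(E)\le Mt$, so $w\le M$ off $E$.

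For a real continuous function $G$ and complex measures $\nu,\nu'$, write

$$G[\nu,\nu']=\iint G(x\cdot y)\,d\nu(y)\,d\overline{\nu'}(x).$$

Let $g$ be a unit vector of $L^2(\mu)$ orthogonal to $\mathcal P_k$, and put $Q=\langle\mathcal K_\mu g,g\rangle$. Split $\nu=g\mu$ into its restrictions $\nu_1$ to $S^m\setminus E$ and $\nu_2$ to $E$. Then $\nu_1=f\sigma$ with $\|f\|^2\le M$, and so

$$F_k[\nu_1,\nu_1]\le\lambda_kM,\qquad|R_k[\nu_1,\nu_1]|\le C\lambda_kM.$$

As $\nu$ annihilates $\mathcal P_k$, we have $F[\nu,\cdot]=F_k[\nu,\cdot]=R_k[\nu,\cdot]$. Expanding $\nu_2=\nu-\nu_1$ gives

$$R_k[\nu_2,\nu_2]=Q-2\operatorname{Re}F_k[\nu,\nu_1]+R_k[\nu_1,\nu_1].$$

The form $F_k$ is positive, so $2|F_k[\nu,\nu_1]|\le Q/2+2F_k[\nu_1,\nu_1]$. It follows that

$$Q\le2R_k[\nu_2,\nu_2]+C\lambda_kM.$$

Now $R_k[\nu_2,\nu_2]=\langle\mathcal Rg,g\rangle$, where $\mathcal R$ is the self-adjoint operator on $L^2(\mu)$ with kernel $1_E(x)R_k(x\cdot y)1_E(y)$. Its Hilbert–Schmidt norm is at most

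$$\|R_k\|_\infty\,\mu(E)\le C\lambda_k\sqrt{N_k}\,tM=C\lambda_kM\sqrt j.$$

Hence $\langle\mathcal Rg,g\rangle\le C\lambda_kM$ for unit vectors in a subspace of codimension at most $j-1$. Thus $Q\le C\lambda_kM$ for unit vectors in a subspace of codimension at most $d_k+j-1$, and the min-max principle gives (12). ∎

**Theorem 1** *Assume (2). For $k\ge k_0$ and $1\le j\le N_k$,*

$$\Lambda_{d_k+j}\asymp\min\Big\{\lambda_{k-1},\ \lambda_k\sqrt{N_k/j}\Big\}.$$

*For $j=1$ we have, more precisely,*

$$\Big(\frac1{\lambda_{k-1}}+\frac1{e_k}\Big)^{-1}\le\Lambda_{d_k+1}\le(1+Cq_{k-1})\min\{\lambda_{k-1},e_k\}.\tag{13}$$

**Proof** The upper bounds follow from the Proposition, since $M_\mu(t)\le1/t$ for a probability measure. For the first lower bound, take $a$ and $V$ from Lemma 3 and apply Lemma 4 to the probability measure $\frac12(1+|u|^{2a}/\tau_a)\sigma$, with $\beta=1/2$ and $\gamma=e^{-m-3}/(2\tau_a)$.

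For (13), let $\nu_k$ be the uniform probability measure on the $2k$ points $(e^{i\pi\ell/k},0)$. The harmonic $Y=\operatorname{Re}u^k$ has $\|Y\|^2=\tau_k/2$ and takes the values $(-1)^\ell$ at these points. In $L^2(\nu_k)$ it is therefore a unit vector orthogonal to $\mathcal P_k$. Lemma 4, applied to $(1-\varepsilon)\sigma+\varepsilon\nu_k$, gives

$$\Lambda_{d_k+1}\ge\min\{(1-\varepsilon)\lambda_{k-1},\ \varepsilon e_k\}.$$

Take $\varepsilon=\lambda_{k-1}/(\lambda_{k-1}+e_k)$. ∎

By the last sentence of Lemma 4, the theorem remains true if the supremum is taken only over the matrices $n^{-1}(F(x_r\cdot x_s))_{r,s\le n}$, with $n$ and the points arbitrary.

**Corollary 1** *If (2) and (3) hold then, for large $k$ and with constants depending on the kernel and on $m$,*

$$\Lambda_{d_k+j}\asymp\frac1{2^k}\min\Big\{\frac{b_{k-1}}{k^{(m-1)/2}},\ \frac{b_k}{\sqrt j}\Big\},\qquad1\le j\le N_k.$$

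*If also $\delta>(m-1)/2$, which is automatic on $S^2$, then $\Lambda_{d_k+1}\sim2^{1-k}b_k$.*

**Proof** Insert Lemma 1 into Theorem 1. For the last assertion use (13), together with $e_k\sim2^{1-k}b_k$ and $e_k/\lambda_{k-1}\le2q_{k-1}/\tau_k=O(k^{\alpha-\delta})$. ∎

We show next that the Proposition is sharp for every prescribed distribution of the density. For $0\le w\in L^1(\sigma)$, let $w^*$ be its nonincreasing rearrangement on $(0,1)$, and put

$$w^{**}(t)=\frac1t\int_0^tw^*(s)\,ds=M_{w\sigma}(t).$$

A *rearrangement* of $w$ is a function on $S^m$ with the same distribution under $\sigma$.

**Theorem 2** *Assume (2). For $0\le w\in L^1(\sigma)$, $k\ge k_0$ and $1\le j\le N_k$,*

$$\sup_{\tilde w}\eta_{d_k+j}(\tilde w\sigma)\asymp\min\Big\{\lambda_{k-1}\|w\|_{L^1},\ \lambda_k\,w^{**}\big(\sqrt{j/N_k}\big)\Big\},$$

*where $\tilde w$ runs over the rearrangements of $w$. If $w^{**}\le Lw^*$ on $(0,1)$, then the single rearrangement $w^*(|v|^{m-1})$ attains the supremum up to a factor $CL$, for all these $k$ and $j$.*

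**Proof** Only the lower bounds remain. Take $a$ and $V$ from Lemma 3, and put $t=\tau_a$ and $X=w^{**}(t)$. Since $w^{**}(s)$ is nonincreasing and $sw^{**}(s)$ is nondecreasing, $X\asymp w^{**}(\sqrt{j/N_k})$. By Lemma 4, it suffices to find a weak limit of rearrangements whose density is at least

$$w_0=\tfrac12\|w\|_{L^1}+\tfrac12X|u|^{2a}.$$

We use a standard mixing construction (compare [13]). The function $\phi=\frac12(t+|u|^{2a})$ has values in $[0,1]$ and integral $t$. Partition $S^m$ into finitely many cells $W$ of small diameter, and choose $W'\subset W$ with $\sigma(W')=\int_W\phi\,d\sigma$. With respect to normalized measures, give $\tilde w$ on each $W'$ the distribution of $w^*$ on $(0,t)$, and on each $W\setminus W'$ the distribution of $w^*$ on $(t,1)$. Then $\tilde w$ is a rearrangement of $w$.

Let $X'$ be the mean of $w^*$ on $(t,1)$, with $X'=0$ if $t=1$. As the diameters tend to zero, $\tilde w\sigma$ converges weakly to the measure with density

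$$X\phi+X'(1-\phi)=w_0+\tfrac12X'(1-|u|^{2a})\ge w_0.$$

For the last assertion, note that $y=|v|^{m-1}$ is uniform on $(0,1)$. The weight $|u|^{2a}$ is a nonincreasing function of $y$ with integral $t$, so $|u|^{2a}\le\min\{1,t/y\}$. Moreover $w^{**}(y)\ge\|w\|_{L^1}$ and $w^{**}(y)\ge X\min\{1,t/y\}$. Hence $Lw^*(y)\ge w_0$, and Lemma 4 applies again. ∎

**Corollary 2** *Assume (2). For $1\le p<\infty$, $k\ge k_0$ and $1\le j\le N_k$,*

$$\sup\{\eta_{d_k+j}(w\sigma):w\ge0,\ \|w\|_{L^p}\le1\}\asymp\min\big\{\lambda_{k-1},\ \lambda_k(N_k/j)^{1/(2p)}\big\}.$$

**Proof** Hölder's inequality gives $w^{**}(t)\le t^{-1/p}$, and hence the upper bound. For the lower bound, apply Theorem 2 to $w=\frac12(1+t^{-1/p}1_E)$, where $\sigma(E)=t=\sqrt{j/N_k}$. ∎

For $p\ge(m+1)/2$, Frank and Sabin ([7]) bound the $j$-th eigenvalue of $P_kwP_k$ by $C(N_k/j)^{1/(2p)}\|w\|_{L^p}$, with the same exponent. For smaller $p$ such a bound is false, because of harmonics that concentrate at a point ([15]). Corollary 2 shows that $\mathcal K_{w\sigma}$ has no such change of regime.

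## 4 Estimates for measures that are singular on an algebraic set

Point masses, and even circles of latitude on $S^2$ ([6]), can give normalized harmonics arbitrarily large norms in $L^2(\mu)$. We shall see that they nevertheless raise the eigenvalues of (1) by at most a constant factor.

Let

$$\Omega=\{\zeta=\xi+i\xi':\ \xi,\xi'\in S^m,\ \xi\cdot\xi'=0\},$$

with its $O(m+1)$-invariant probability measure. In this section, $\|\cdot\|$ also denotes the norm of $L^2(\Omega)$. The maps $\zeta\mapsto e^{i\theta}\zeta$ preserve the measure, and $\operatorname{Re}(e^{i\theta}\zeta)$ traces a great circle. A function $G$ on $\Omega$ has *frequency* $n$ if $G(e^{i\theta}\zeta)=e^{in\theta}G(\zeta)$. Functions of different frequencies are orthogonal.

Identify $Y\in\mathcal H_n$ with its extension to $\mathbb C^{m+1}$ as a homogeneous harmonic polynomial. By Schur's lemma, $\|Y|_\Omega\|=\kappa_n\|Y\|$ for a constant $\kappa_n$, and $Y=u^n$ shows that $\kappa_n>0$. The rule $UY=Y|_\Omega/\kappa_n$ thus extends to a linear isometry $U$ from the polynomials on $S^m$ into $L^2(\Omega)$, sending degree $n$ to frequency $n$ ([3]). The next lemma is a quantitative form of a principle known from band asymptotics ([8]).

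**Lemma 5** *For every polynomial $\psi$ on $\mathbb R^{m+1}$ there is a constant $C_\psi$ such that*

$$\|U(\psi Y)-\psi(\xi)\,UY\|\le C_\psi(n+1)^{-1/2}\|Y\|,\qquad Y\in\mathcal H_n,\quad n\ge0.$$

**Proof** We may take $\|Y\|=1$ and $n$ large. On the sphere, $x_\ell Y=A_\ell Y+B_\ell Y$, where

$$B_\ell Y=\frac{\partial_\ell Y}{2n+m-1}\in\mathcal H_{n-1},\qquad A_\ell Y=x_\ell Y-(x\cdot x)B_\ell Y\in\mathcal H_{n+1}.$$

Since $\int|\nabla Y|^2d\sigma=n(2n+m-1)$ and $\sum_\ell\|x_\ell Y\|^2=1$,

$$\sum_\ell\|B_\ell Y\|^2=\frac n{2n+m-1},\qquad\sum_\ell\|A_\ell Y\|^2=\frac{n+m-1}{2n+m-1}.$$

On $\Omega$ we have $\sum\zeta_\ell^2=0$ and $\sum|\zeta_\ell|^2=2$. The first identity gives $UA_\ell Y=\gamma_n\zeta_\ell UY$, with $\gamma_n=\kappa_n/\kappa_{n+1}$. The second then gives $2\gamma_n^2=(n+m-1)/(2n+m-1)$, so $\gamma_n=\frac12+O(1/n)$. Moreover,

$$\langle UB_\ell Y,\gamma_{n-1}\bar\zeta_\ell UY\rangle=\langle A_\ell B_\ell Y,Y\rangle=\langle B_\ell Y,x_\ell Y\rangle=\|B_\ell Y\|^2.$$

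Therefore

$$\sum_\ell\|UB_\ell Y-\gamma_{n-1}\bar\zeta_\ell UY\|^2=2\gamma_{n-1}^2-\frac n{2n+m-1}=O(1/n).$$

As $\xi_\ell=(\zeta_\ell+\bar\zeta_\ell)/2$, this proves the lemma for $\psi=x_\ell$.

For a monomial $\psi=x_\ell\psi'$, the function $\psi'Y$ has boundedly many harmonic components, all of degree at least $n-\deg\psi'$. The case just proved gives $U(\psi Y)=\xi_\ell U(\psi'Y)+O(n^{-1/2})$ in $L^2(\Omega)$. Induction on the degree and linearity finish the proof. ∎

In the next theorem, the condition $\psi^2\mu\le\sigma$ places no restriction on $\mu$ over the zero set of $\psi$.

**Theorem 3** *Assume (2), and let $\psi$ be a real polynomial with $|\psi|\le1$ on $S^m$.*

*(i) If $\psi$ vanishes identically on no great circle, there is $C=C(m,q,\psi)$ such that $\eta_{d_k+1}(\mu)\le C\lambda_k$ for all $k\ge k_0$ and all probability measures $\mu$ with $\psi^2\mu\le\sigma$.*

*(ii) Otherwise, a single probability measure $\mu$ with $\psi^2\mu\le\sigma$ satisfies $\eta_{d_k+1}(\mu)\asymp\Lambda_{d_k+1}$ for all $k\ge k_0$. If $b_{n+1}/b_n\to0$, then $\eta_{d_k+1}(\mu)/\lambda_k\to\infty$.*

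**Proof** For (ii), rotate so that $\psi$ vanishes on $\{v=0\}$. Let $\nu$ be normalized arc length on this circle, and take $\mu=(\sigma+\nu)/2$. The harmonic $u^k$ has $\|u^k\|^2=\tau_k$, and in $L^2(\nu)$ it is a unit vector orthogonal to $\mathcal P_k$. Lemma 4 gives

$$\eta_{d_k+1}(\mu)\ge\tfrac12\min\{\lambda_{k-1},\lambda_k/\tau_k\}.$$

Both assertions now follow from Theorem 1 and Lemma 1.

We turn to (i), where constants may depend on $\psi$. Let $g$ be a unit vector of $L^2(\mu)$ orthogonal to $\mathcal P_k$. Put $\nu=g\mu$ and $Y_n=P_n\nu$, where $P_n$ acts on measures through its kernel and $P_n=0$ for $n<0$. Then $Y_n=0$ for $n<k$, and $\|Y_n\|^2=Z_n[\nu,\nu]\le N_n$ for $n\ge k$. For $0<\rho<1$, define

$$I(\rho)=\sum_{n\ge k}\rho^{2(n-k)}\|Y_n\|^2<\infty.$$

With $\rho_0=\sqrt q$, we have

$$\langle\mathcal K_\mu g,g\rangle=\sum_{n\ge k}\lambda_n\|Y_n\|^2\le\lambda_kI(\rho_0).$$

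By the min-max principle, it suffices to prove that $I(\rho_0)\le C$.

Fix $\rho_2=(1+\rho_0)/2$ and $\rho_1=\rho_0^{1-1/m}\rho_2^{1/m}$. Since $I(\rho_2)\le Ck^{m-1}$, Hölder's inequality gives

$$I(\rho_1)\le I(\rho_0)^{1-1/m}I(\rho_2)^{1/m}\le Ck\,I(\rho_0)^{1-1/m}.\tag{14}$$

For every polynomial $f$, the hypothesis on $\mu$ gives $|\int f\psi g\,d\mu|^2\le\int|f|^2\psi^2d\mu\le\|f\|^2$. Hence

$$\sum_n\|P_n(\psi\nu)\|^2\le1.\tag{15}$$

Let $D=\deg\psi$. For $\zeta\in\Omega$, consider the Laurent polynomial

$$\Psi_\zeta(z)=\psi\Big(\frac{z\zeta+z^{-1}\bar\zeta}2\Big)=\sum_{|\ell|\le D}\psi_\ell(\zeta)z^\ell.$$

Each $\psi_\ell$ has frequency $\ell$, and $\psi(\xi)=\sum\psi_\ell(\zeta)$. Define

$$H_n=\sum_{|\ell|\le D}\psi_\ell\,UY_{n-\ell},\qquad n\in\mathbb Z,$$

so that $H_n=0$ for $n<k-D$. Apply Lemma 5 to $Y_{n-\ell}$ and take the component of frequency $n$. This gives

$$\|\psi_\ell\,UY_{n-\ell}-UP_n(\psi Y_{n-\ell})\|\le Ck^{-1/2}\|Y_{n-\ell}\|.$$

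Multiplication by $\psi$ changes degrees by at most $D$, so $P_n(\psi\nu)=\sum_{|\ell|\le D}P_n(\psi Y_{n-\ell})$. Therefore

$$\|H_n\|\le\|P_n(\psi\nu)\|+Ck^{-1/2}\sum_{|\ell|\le D}\|Y_{n-\ell}\|.$$

Squaring, summing and using (15), we obtain

$$\sum_{n\ge k-D}\rho^{2(n-k)}\|H_n\|^2\le C\big(1+k^{-1}I(\rho_1)\big),\qquad\rho_0\le\rho\le\rho_1.\tag{16}$$

We now use the geometric hypothesis. It says that no $\Psi_\zeta$ is identically zero, so each has at most $2D$ zeros in $\mathbb C\setminus\{0\}$. Fix a set $T\subset[\rho_0,\rho_1]$ with $2D+1$ elements. The function

$$\zeta\longmapsto\max_{\rho\in T}\ \min_{|z|=\rho}|\Psi_\zeta(z)|$$

is positive and continuous on the compact set $\Omega$, hence at least some $c>0$.

Since $I(\rho)<\infty$ for all $\rho<1$, for almost every $\zeta$ the series below converge for $0<|z|<1$, and

$$\Psi_\zeta(z)\sum_{n\ge k}UY_n(\zeta)z^{n-k}=\sum_{n\ge k-D}H_n(\zeta)z^{n-k}.$$

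Apply Parseval's identity on a circle $|z|=\rho$, $\rho\in T$, on which $|\Psi_\zeta|\ge c$. As $\rho\ge\rho_0$, the result is

$$c^2\sum_{n\ge k}\rho_0^{2(n-k)}|UY_n(\zeta)|^2\le\sum_{\rho\in T}\ \sum_{n\ge k-D}\rho^{2(n-k)}|H_n(\zeta)|^2.$$

Integrating over $\Omega$, and using (16) and then (14), we get

$$I(\rho_0)\le C\big(1+k^{-1}I(\rho_1)\big)\le C\big(1+I(\rho_0)^{1-1/m}\big).$$

Since $I(\rho_0)$ is finite, this forces $I(\rho_0)\le C$. ∎

Let $E\subset S^m$ be the nonempty zero set of a real polynomial $\psi$, and suppose that $E$ contains no great circle. For instance, $E$ may be a finite union of points and small circles. Let $\mu$ be a probability measure that is arbitrary on $E$ and has density $O(\operatorname{dist}(x,E)^{-\beta})$ off $E$, for some $\beta>0$. Since $|\psi(x)|=O(\operatorname{dist}(x,E))$, part (i) applies with a small multiple of a high power of $\psi$. If $\mu$ also dominates a positive multiple of $\sigma$, Lemma 4 with $V=\mathcal H_k$ supplies the lower bound. Then $\eta_{d_k+j}(\mu)\asymp\lambda_k$ for all $k\ge k_0$ and $1\le j\le N_k$, with constants depending also on $\mu$.

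**Example (Gaussian kernel)** Fix $r>0$ and take

$$F(x\cdot y)=e^{2/r}\exp(-|x-y|^2/r),\qquad b_n=\frac{(2/r)^n}{n!}.$$

Conditions (2) and (3) hold with $\delta=1$. By Lemma 1,

$$\lambda_k\sim\frac{\Gamma((m+1)/2)}{r^k\,k!\,k^{(m-1)/2}},\qquad\lambda_{k-1}\sim rk\lambda_k,\qquad e_k\sim\frac2{r^kk!}.$$

With constants depending on $m$ and $r$, Theorem 1 gives, for large $k$,

$$\Lambda_{d_k+j}\asymp\frac1{r^kk!}\min\Big\{k^{(3-m)/2},\ \frac1{\sqrt j}\Big\},\qquad1\le j\le N_k.$$

By (13), the largest loss against the uniform measure is

$$\frac{\Lambda_{d_k+1}}{\lambda_k}\sim4\sqrt{\frac k\pi}\quad(m=2),\qquad\frac{\Lambda_{d_k+1}}{\lambda_k}\asymp k\quad(m=3),\qquad\frac{\Lambda_{d_k+1}}{\lambda_k}\sim rk\quad(m\ge4).$$

For $m=3$ the numbers $\lambda_{k-1}$ and $e_k$ are comparable, and (13) determines the asymptotic constant only within a factor of $2$.

Finally, for the fixed density $|v|^{-\beta}$ with $0<\beta<m-1$, the last part of Theorem 2 gives the order of every eigenvalue of large index:

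$$\eta_{d_k+j}(|v|^{-\beta}\sigma)\asymp\lambda_k\min\big\{k,\ (N_k/j)^{\beta/(2m-2)}\big\},$$

with constants depending also on $\beta$. An arbitrarily weak power singularity along one great circle therefore breaks the upper bound in (4).
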